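# Nearly Instance-Optimal Adaptive Sampling for Softmax Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the logits of a softmax are long inner products, its largest output can be located and estimated by sampling coordinates. Baharav et al. (NeurIPS 2024) gave an adaptive algorithm that does this to relative error $\varepsilon$. We improve their sample complexity bound and prove a nearly matching lower bound on individual instances. Our bound is never worse than theirs, up to constants, and it stays bounded as the softmax sharpens, where theirs grows quadratically. The lower bound holds for Gaussian arms, even against an algorithm designed for the given logits. Apart from the additive iterated-logarithm term that already arises with two arms, the bounds differ by a factor $O((\log\log\frac1\varepsilon)^3)$. This factor is independent of the number of classes, the temperature, the confidence and the instance.

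## 1 Introduction

The softmax with parameter $\beta>0$ maps $\mu=Ax$, where $A\in\mathbb R^{n\times d}$, to the probabilities $p_i=e^{\beta\mu_i}/Z$, where $Z=\sum_ie^{\beta\mu_i}$. Often only the largest one is needed. Baharav et al. [1] treat the rows of $A$ as bandit arms with variance proxy $\sigma^2$ and gaps $\Delta_i$. By their Theorem 1, one can find the largest probability and estimate it to relative error $\varepsilon$, with confidence $1-\delta$, from

$$O\left(\sigma^2\sum_{i}\frac{\log(n\log d/\delta)}{\Delta_i^2}+\beta^2\sigma^2\left[n\log\frac n\delta+\frac{(\sum_i\sqrt{p_i})^2}{\varepsilon}\log\frac n\delta+\frac{\log(1/\delta)}{\varepsilon^2}\right]\right)\tag{1}$$

samples. The first term pays for identifying the best arm, whose instance-wise cost was recently determined [4, 5]. The bracket pays for estimation. This paper replaces the bracket by a nearly optimal quantity.

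**Key Observations:** First, the top probability $p_1$ has sensitivity of order $1-p_1$ to the logits, so the $\varepsilon^{-2}$ term should carry a factor $(1-p_1)^2$. Second, most arms need not be measured even to constant accuracy. They can be screened cheaply, and the screening errors can be corrected without bias. Third, the screening must be more reliable when there are more significant arms that it could miss. A single function of the instance, its *variance profile*, says how reliable.

**Outline:** Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm, the upper and lower bounds, and their consequences. Section 5 discusses limitations. The appendices contain the proofs.

## 2 Related Work

The closest work is [1], which specializes the framework of [2] for evaluating smooth functions of arm means. The lower bound in [2] covers linear functions, static allocations and plug-in estimators. Xiao et al. [10] study the rate of mean squared error in estimating $Z$. Gumbel perturbations have been combined with bandit racing for sampling [11] and for estimating $Z$ [12]. These works do not give instance-wise bounds for the present task that match at finite $\varepsilon$ and $\delta$.

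For identification we use lil'UCB [3] and the algorithm of Aronow, Kallus and Lopatto [4], who proved the gap-entropy conjecture of Chen and Li [6] (see also [5]). Inserting either into [1] leaves the bracket in (1) unchanged.

Our estimator is built from known tools: the Poisson estimator [13], geometric resampling [14], threshold sampling [15], truncation [16] and an LUCB-type rule [17]. Random per-arm confidence levels come from [3]. Weighting gap scales and interleaving copies of an algorithm come from [4, 6].

The lower bound builds on change of measure [9] and on the simulator viewpoint of [7]. Its logarithmic term is an estimation counterpart of the $\log k$ factor in top-$k$ identification [7, 8]. Our contribution is the profile-based complexity measure, with the algorithm and the lower bound that nearly match it.

## 3 Problem Formulation

There are $n\ge2$ arms. A pull of arm $i$ returns an independent sample with mean $\mu_i$, for example $dA_{iJ}x_J$ with $J$ uniform on $[d]$. We index the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$. The algorithm does not know this order. It is *$(\varepsilon,\delta)$-PAC* if on every instance, with probability at least $1-\delta$, it returns the best arm and a number $\hat p\in[(1-\varepsilon)p_1,(1+\varepsilon)p_1]$. Its number of pulls is $T$.

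**Notation:** The symbols $c,C,\lesssim,\asymp$ involve only absolute constants. From now on, sums over arms omit arm 1. Put

$$\Delta_j=\mu_1-\mu_j,\quad\theta_j=\beta\mu_j,\quad s=\beta\sigma,\quad L=\log\frac e\delta,\quad K=\log\log\frac{e^e}\varepsilon.$$

Identification is governed by

$$H=\sum_j\frac{\sigma^2}{\Delta_j^2},\qquad D_j=\frac{\sigma^2}{\Delta_j^2}\log\log\frac{e^e\sigma}{\Delta_j},\qquad\mathrm{Ent}=\sum_k\frac{H_k}H\log\frac H{H_k}.$$

Here $H_k$ is the part of $H$ due to arms whose scale $k_j=\lceil\log_2(\sigma/\Delta_j)\rceil$ equals $k$.

For estimation, define the *masses* $m_j=p_j/\varepsilon$ and their total $M=\sum_jm_j=(1-p_1)/\varepsilon$. For a *level* $y\in(0,1]$, let

$$V(y)=L\sum_i\min(m_i,y)^2,\qquad h_j(y)=\log(e+y/m_j),\qquad\ell_j=h_j(1).$$

We call $V$ the variance profile. The number $h_j(y)$ measures how far arm $j$ lies below level $y$. Our complexity measure is

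$$\Psi=\sum_j\left(\frac L{\ell_j^2}+\chi_j\right),\qquad\chi_j=\sup_{0<y\le1}\frac{\log(1+V(y))}{h_j(y)^2}.\tag2$$

## 4 `ProfileSoftmax` Algorithm

We multiply every pull by $\beta$, so that arm $j$ has mean $\theta_j$. Every subroutine call uses fresh pulls.

Since $Z$ is unknown, the subroutines work *relative to a reference* $u$. This means that they take $m_j=e^{\theta_j-u}$ in the definitions above. If $e^u\asymp\varepsilon Z$, this changes $M,V,\ell_j,\Psi$ only by constant factors.

The basic operation is `Probe`$(j,u,f)$ (Appendix B.1). It either drops arm $j$ or keeps it with a mass estimate $\bar m_j$, and $f(y)$ controls how reliably arms of mass $y$ are kept. `Sketch` (Appendix B.2) probes all arms and returns constant-factor estimates $\hat\nu$ of weighted sums of masses. Confidence intervals use positive weights $(w_k)_{k\ge0}$ with $\sum_kw_k\le1$.

---

**Algorithm 1** `ProfileSoftmax`

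1. Run a best-arm identification routine, and call its output arm 1.
2. If `Dominance` (Appendix B.4) accepts, return arm 1 and $\hat p=1$.
3. Let $u_0$ be the mean of $\lceil2s^2L\rceil$ pulls of arm 1. Run `Sketch`$(u_0,L)$ and set $\hat Z=Ce^{u_0}(1+\hat\nu(1))$.
4. Set $u=\log(\varepsilon\hat Z)$. Run `Sketch`$(u,L+2K)$ and form $\hat M,\hat V$ by (12).
5. Let $\tilde M$ be the output of `TailEstimation`$(u,\hat M,\hat V)$.
6. Let $\hat\theta_1$ be the mean of $\lceil2s^2L\hat M^2\rceil$ pulls of arm 1. Return arm 1 and $\hat p=(1+\max(\tilde M,0)e^{u-\hat\theta_1})^{-1}$.

---

**Algorithm 2** `TailEstimation` (for $s\ge1$; Appendix B.3 treats $s<1$)

1. Set $f_1(y)=Ly+2\log(1+\hat V(y))$ and $f_2(y)=\min\{1,K\hat V(y)\}$.
2. For each $j\ge2$, run `Probe`$(j,u,f_1)$. Below, each $Y$ is a fresh unbiased estimate of $m_j$ (Lemma 1).
   - If $j$ is kept, create $n_j=\lceil L\hat M\bar m_j\rceil$ terms $Y/n_j$.
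   - If $j$ is dropped, run one *trial*. If it is a hit, run further trials until the next hit, let $N_j$ be their number, and create the term $N_jY$.
3. Clip each term to $[-1/L,1/L]$ and return the sum.

A trial runs `Probe`$(j,u,f_2)$. If this takes $\tau$ pulls, the trial is a *hit* with probability $\tau/t^*$, where $t^*\asymp s^2$ is the bound on $\tau$ from Appendix B.3.

---

**Assumption 1.** *A number $\sigma$ is known such that $|\mu_i|\le\sigma/2$ and every unscaled pull $X$ of arm $i$ satisfies $\mathbb Ee^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

Up to a constant factor in $\sigma$, both conditions follow from a bound on the uncentered Orlicz norm of a pull, as assumed in [1]. Write

$$\rho(y)=\log^{-2}(e/y),\qquad\Omega=\sum_j\frac{\sigma^2}{\Delta_j^2}\Big(L+\log\frac1{w_{k_j}}\Big).$$

Since $\Delta_j\le\sigma$, we have $nL\lesssim\Omega$.

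**Proposition 1.** *Let $\varepsilon Z\le e^u\lesssim\varepsilon Z$. Suppose that $\hat V$ is nondecreasing and that, relative to $u$,*

$$1+M\le\hat M\lesssim1+M,\qquad V+L\rho\le\hat V\lesssim V+L\rho.\tag3$$

*With probability at least $1-Ce^{-L/2}$, `TailEstimation` returns $\tilde M$ with $|\tilde M-M|\le C$ after $O(\Omega+s^2L(1+M)^2+s^2\min\{K^3\Psi,nL\})$ pulls.*

**Theorem 1.** *Let $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$, let Assumption 1 hold, and put*

$$\mathcal E=\beta^2\sigma^2\left(\frac{(1-p_1)^2L}{\varepsilon^2}+\min\{K^3\Psi,\ n(L+K)\}\right).$$

*(a) Algorithm 1, run with $\varepsilon/C$ and $CL$ in place of $\varepsilon$ and $L$, is $(\varepsilon,\delta)$-PAC. With probability at least $1-\delta$ it is correct and*

$$T\le C\Big(HL+\sum_jD_j+\mathcal E\Big).$$

*(b) A variant that learns the weights $w$ is $(\varepsilon,\delta)$-PAC and satisfies*

$$\mathbb ET\le C\big(H(L+\mathrm{Ent})+D_2+\mathcal E\big).$$

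A *Gaussian instance* has pulls $\mathcal N(\mu_i,\sigma^2)$, means $|\mu_i|\le\sigma/2$, and a unique best arm.

**Theorem 2.** *Let $\varepsilon\in(0,1/2)$ and $\delta\le1/20$, and fix any Gaussian instance with $\mu_1<\sigma/2$. Suppose that an algorithm is $(\varepsilon,\delta)$-PAC on Gaussian instances, and that on a uniformly random relabeling of the fixed instance it stops within $T^*$ pulls with probability at least $1/2$. Then*

$$T^*\ge c\left(HL+\beta^2\sigma^2\left(\frac{(1-p_1)^2L}{\varepsilon^2}+\Psi\right)\right).$$

For the upper bound, dropping an arm and correcting for it adds variance. The function $f_1$ makes drops at level $y$ rare compared with $1/V(y)$, and this keeps the total variance bounded. For the lower bound, an algorithm that samples light arms too little leaves some heavier arms hidden among them. It then cannot notice when a few of those are replaced by light arms.

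### 4.1 Interpreting Theoretical Results

Let $\mathcal L(\mu)$ be the infimum of the expected cost on $\mu$, averaged over labelings, among all algorithms that are PAC and stop almost surely on Gaussian instances. A different algorithm may be chosen for each $\mu$.

**Corollary 1.** *Under the conditions of Theorem 2, the algorithm of Theorem 1(b) satisfies $\mathbb ET\le C(K^3\mathcal L(\mu)+D_2)$.*

**Corollary 2.** *On every instance,*

$$\mathcal E\lesssim HL\log^4\frac e\varepsilon+\frac{\beta^2\sigma^2(1-p_1)^2L}{\varepsilon^2}\lesssim\frac{HL}{\varepsilon^2}.$$

*In particular, the sample complexity is bounded uniformly in $\beta$.*

**Comparison with (1):** For $\delta\le1/2$, the bracket in (1) dominates $\mathcal E/s^2$ up to a constant, since $nK\lesssim n\log n+\varepsilon^{-2}$. If $\sigma^2/\Delta_2^2\le nd$, the first term of (1) dominates $HL+\sum_jD_j$. Otherwise (1) is at least of order $nd$, and storing the entries already read caps our cost at $nd$. So Theorem 1(a) is never worse than (1).

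It can be much better. Suppose that all $\Delta_j\asymp\sigma$ and $\beta\Delta_2\ge2\log(n/\varepsilon)$. Then $M\le1$ and $\ell_j\gtrsim s$, and our bound is $O(K^3nL)$. The bound (1) is at least of order $s^2(n\log(n/\delta)+L/\varepsilon^2)$, where $s\gtrsim\log(n/\varepsilon)$ may be arbitrarily large.

**The profile term is needed:** Take one logit $0$, then $\lceil1/\varepsilon\rceil$ logits $\log\varepsilon$, and $N$ logits $-2\log N$. Let $s=5\log N$, $\delta=1/20$ and $N\to\infty$. Identification and all terms other than $\chi_j$ cost $O(N)$. But $V(1)\gtrsim1/\varepsilon$, so Theorem 2 requires at least $cN\log(1/\varepsilon)$ pulls.

## 5 Discussion, Limitations, and Future Work

We have determined the instance-wise cost of softmax approximation up to the factor $K^3$ and the two-arm term $D_2$. An iterated-logarithm term is unavoidable for a single algorithm that must handle all gaps [3]. Removing $K^3$ remains open and may require a finer quantity than $\Psi$.

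**Limitations:** We count pulls, have not optimized constants, and report no experiments. The lower bound concerns Gaussian sampling. It does not apply to algorithms that preprocess $A$ or read whole rows.

## References

1. T. Baharav, R. Kang, C. Sullivan, M. Tiwari, E. Luxenberg, D. Tse, M. Pilanci. Adaptive sampling for efficient softmax approximation. NeurIPS 2024.
2. T. Baharav, G. Cheng, M. Pilanci, D. Tse. Approximate function evaluation via multi-armed bandits. AISTATS 2022.
3. K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT 2014.
4. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
5. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
6. L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.
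7. M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT 2017.
8. L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS 2017.
9. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 2016.
10. C. Xiao, J. Mei, R. Huang, D. Schuurmans, M. Müller. Maximum entropy Monte-Carlo planning. NeurIPS 2019.
11. Y. Chen, Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. ICML 2016.
12. M. Balog, N. Tripuraneni, Z. Ghahramani, A. Weller. Lost relatives of the Gumbel trick. ICML 2017.
13. A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B 2006.
14. G. Neu, G. Bartók. An efficient algorithm for learning with semi-bandit feedback. ALT 2013.
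15. N. Duffield, C. Lund, M. Thorup. Learn more, sample less: Control of volume and variance in network measurement. IEEE Trans. Inf. Theory 2005.
16. S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory 2013.
17. S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML 2012.

## A Bandit preliminaries

### A.1 Best arm identification

We use three cited results, rescaled to our units. They are stated in their sources for means in $[0,1]$ and variance proxy at most 1, with unit variance in (F3). Shifting the dyadic scales changes Ent by $O(1)$.

- **(F1)** [3, Theorem 2]. With probability at least $1-\delta$, lil'UCB returns the best arm within $O(HL+\sum_jD_j)$ pulls.
- **(F2)** [4, Theorem 1.2]. For $\delta<0.1$, one algorithm returns the best arm with probability at least $1-\delta$ on all sub-Gaussian instances, at expected cost $O(H(L+\mathrm{Ent})+D_2)$.
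- **(F3)** [4, Theorem 1.1]. Let $\delta<0.1$. If an algorithm stops almost surely and finds the best arm with probability at least $1-\delta$ on all Gaussian instances, then on each of them its expected cost, averaged over labelings, is at least $cH(L+\mathrm{Ent})$.

### A.2 Confidence sequences

We inspect empirical means $\hat\theta_t$ only at the *checkpoints* $t=4^k$, $k\ge0$. For $h>0$, let $k(h)=\max\{0,\lceil\log_2(s/h)\rceil\}$. Define

$$\omega_k=4+\min\Big\{\min_{l\ge0}\big(\log(1/w_l)+|k-l|\big),\ 2\log(1+|k-k(1)|)\Big\},$$

$$r_t(z)=s\sqrt{2(z+\omega_k)/t}\quad(t=4^k),\qquad\psi(h)=\omega_{k(h)}.$$

Then $\sum_ke^{-\omega_k}\le1/4$ and $|\omega_{k+1}-\omega_k|\le2$.

Given an infinite stream of pulls of arm $j$, let $\zeta$ be the least $z\ge0$ such that $|\hat\theta_t-\theta_j|\le r_t(z)$ at all checkpoints. A union bound gives $\mathbb P(\zeta>z)\le e^{-z}/2$.

The definitions give $\psi(\beta\Delta_j)\le4+\log(1/w_{k_j})$, and

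$$\psi(h)\lesssim\log\log(e^eh)\ \text{ for }h\ge1,\qquad\frac{\psi(h)}{h^2}\lesssim\frac{\psi(h')}{h'^2}\ \text{ for }h\ge h'/8.\tag4$$

If $t=4^k=\alpha s^2/h^2$ with $\alpha\ge1$, then $\omega_k\le\psi(h)+2\log_4\alpha$. Hence

$$r_t(z)\le h/10\quad\text{at all checkpoints }t\ge Cs^2(z+\psi(h))/h^2.\tag5$$

For independent $B_j\ge0$ and any $a,L>0$, the inequality $e^{aB}\le1+aBe^{aB}$ and Chernoff's method give

$$\sum_jB_j\le\sum_j\mathbb E[B_je^{aB_j}]+L/a\quad\text{with probability at least }1-e^{-L}.\tag6$$

### A.3 Unbiased estimators

**Lemma 1** (Poisson estimator). *Let $N\sim\mathrm{Poisson}(1)$, and let $\bar\theta^{(0)},\dots,\bar\theta^{(N)}$ be means of independent batches of $\lceil4s^2\rceil$ pulls of arm $j$. Then*

$$Y=e^{\bar\theta^{(0)}-u}\prod_{l=1}^N\big(1+\bar\theta^{(l)}-\bar\theta^{(0)}\big)$$

*has mean $m_j$ and variance at most $\min(1,4s^2)m_j^2$.*

*Proof.* Each batch mean has variance proxy $v\le\min(s^2,1/4)$. Put $\eta=\theta_j-\bar\theta^{(0)}$. From $\mathbb Ea^N=e^{a-1}$ we get $\mathbb E[Y\mid\eta]=m_j$ and $\mathbb E[Y^2\mid\eta]\le m_j^2e^{\eta^2+v}$. Finally, $\mathbb Ee^{\eta^2+v}\le e^v(1-2v)^{-1/2}\le1+4v$. ∎

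## B Proofs

We have $\ell_j\le h_j(y)+\log(1/y)\le h_j(y)\log(e/y)$. Therefore

$$y\le\sqrt y\lesssim\rho(y),\qquad\rho(y)/h_j(y)^2\le1/\ell_j^2.\tag7$$

From $V(y)\le LMy$ we obtain, for every $z>0$,

$$\log(1+V(y))\le LMz+\log(e+y/z),\tag8$$

$$V(y)\le L\sqrt y\lesssim L\rho(y)\quad\text{if }M\le1/\varepsilon\text{ and }y\le\varepsilon^2.\tag9$$

### B.1 Probing an arm

Let $f:(0,1]\to(0,\infty)$ be nondecreasing with $f(1)\ge1$.

---

**Algorithm 3** `Probe`$(j,u,f)$

1. Draw $U$ uniformly from $(0,1)$. Call a level $y$ *active* if $f(y)\ge U$.
2. Pull arm $j$, writing $\hat m=e^{\hat\theta_t-u}$. Stop at the first checkpoint $t=\tau$ at which every active $y$ satisfies $r_t(f(y))\le\max\{1,\frac12\log(y/\hat m)\}$.
3. Put $\bar m=e\hat m$ and $\bar y=\min(1,\bar m)$. Keep the arm with estimate $\bar m$ if $\bar y$ is active. Otherwise drop it.

---

Let $y_j=\min(1,m_j)$. Call the probe *good* if $\max(U,\zeta)\le f(y_j)$, and *bad* otherwise. By independence,

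$$\mathbb P(\text{good})\ge\min\{1,f(y_j)\}\big(1-\tfrac12e^{-f(y_j)}\big).\tag{10}$$

Define

$$b_j=\sup_{y\text{ active}}\frac{\psi(h_j(y))}{h_j(y)^2}\le C,\qquad c_j(f)=\sup_y\frac{f(y)}{h_j(y)^2}+\mathbb Eb_j.$$

**Lemma 2** (Accuracy and cost of a probe).

*(a) If the arm is kept, then $\tau\ge s^2$ and $|\log(\bar m/m_j)|\le1+\sqrt{1+\zeta}$. If also $\zeta\le f(\bar y)$, then $m_j\le\bar m\le e^2m_j$.*

*(b) A good probe keeps the arm and has $m_j\le\bar m\le e^2m_j$.*

*(c) $\mathbb E\tau\lesssim1+s^2c_j(f)$. With probability at least $1-e^{-L}$, probing all arms costs $O(n+s^2L+s^2\sum_jc_j(f))$.*

*Proof.* (a) The stopping rule at level $\bar y$ gives $r_\tau(f(\bar y))\le1$. Hence $\tau\ge s^2$ and $r_\tau(\zeta)\le\sqrt{1+\zeta}$. If $\zeta\le f(\bar y)$, then $r_\tau(\zeta)\le1$.

(b) Let $r=r_\tau(f(y_j))$. Then $|\log(\hat m/m_j)|\le r$, so the stopping rule at $y_j$ gives $r\le\max(1,r/2)$. Thus $r\le1$. Consequently $\bar y\ge y_j$, and $\bar y$ is active.

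(c) Level $y$ satisfies the stopping rule once $r=r_t(f(y)+\zeta)\le h_j(y)/10$. Indeed, either $h_j(y)\le10$ and $r\le1$, or $\log(y/\hat m)\ge h_j(y)-1-r\ge2r$. By (5),

$$\tau\lesssim1+s^2\sup_y\frac{f(y)}{h_j(y)^2}+s^2(1+\zeta)b_j.$$

The bounded variable $b_j$ is independent of $\zeta$. Take expectations for the first claim. For the second, apply (6) to the variables $(1+\zeta_j)b_j$ with a small constant $a$. ∎

**Lemma 3** (Evaluating the costs).

*(a) If $f\le a\rho$, then $c_j(f)\lesssim(a+\psi(\ell_j))/\ell_j^2$.*

*(b) If $M\le1/\varepsilon$ and $f\le a(L\rho+\log(1+V))$, then $c_j(f)\lesssim\psi(\ell_j)/\ell_j^2+aK^2(L/\ell_j^2+\chi_j)$.*

*(c) If $e^u\ge\varepsilon Z$, then $s^2\sum_j\psi(\ell_j)/\ell_j^2\lesssim\Omega+s^2\min\{K\Psi,n\}$.*

*Proof.* The supremum in $c_j(f)$ is bounded using (7) and the definition of $\chi_j$. It remains to bound $\mathbb Eb_j$.

For $k\ge0$ with $2^k<\ell_j/8$, put $y_{jk}=m_je^{2^{k+1}}$. Then $\log(e/y_{jk})\ge3\ell_j/4$ and $h_j(y_{jk})\le2^{k+2}$. If some active level has $h_j(y)<2^{k+1}$, then $y_{jk}$ is active too. So (4) gives

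$$\mathbb Eb_j\lesssim\frac{\psi(\ell_j)}{\ell_j^2}+\sum_{k:\,2^k<\ell_j/8}4^{-k}\psi(2^k)f(y_{jk}).$$

Since $\rho(y_{jk})\lesssim\ell_j^{-2}$ and $\sum_k4^{-k}\psi(2^k)\le C$, this proves (a).

For (b), it remains to treat the contribution of $\log(1+V)$. If $\ell_j\ge4\log(e/\varepsilon)$, then every $y_{jk}\le\varepsilon^2$, and (9) reduces this to the previous case. Otherwise the sum has $O(K)$ terms. In each, $\psi(2^k)\lesssim K$ and $4^{-k}\log(1+V(y_{jk}))\le16\chi_j$.

For (c), note that $\ell_j\ge\beta\Delta_j-\log(1/\varepsilon)$. Arms with $\ell_j\ge\log(1/\varepsilon)$ therefore have $\ell_j\ge\beta\Delta_j/2$, and they contribute $O(\Omega)$ by (4). Every other arm has $\psi(\ell_j)/\ell_j^2\lesssim\min(K/\ell_j^2,1)$. ∎

### B.2 Sketching the profile

`Sketch`$(u,L')$ probes every arm $j\ge2$ with $f(y)=L'y$. Call $\phi:(0,\infty)\to(0,1]$ *regular* if $|\log\phi(m)-\log\phi(m')|\le|\log m-\log m'|$ for all $m,m'$. Put

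$$\nu(\phi)=\sum_jm_j\phi(m_j),\qquad\hat\nu(\phi)=\sum_{j\text{ kept}}\max(\bar m_j,1/L')\,\phi(\bar m_j).$$

**Lemma 4.** *Let $L'\ge1$. Each of the following holds with probability at least $1-Ce^{-L'/2}$.*

*(a) For a fixed regular $\phi$, $1+\hat\nu(\phi)\asymp1+\nu(\phi)$.*

*(b) If all arms are probed with some $f(y)\ge L'y$, then $\sum_{j\text{ kept}}\bar m_j\lesssim1+M$.*

*Proof.* **Upper bounds.** Let $B_j$ be the contribution of arm $j$ to $\hat\nu(\phi)$, and let $F_j=e^{1+\sqrt{1+\zeta_j}}$. By Lemma 2(a), a kept arm has $U_j\le F_jL'm_j$ and $B_j\le F_j^2\max(m_j,1/L')\phi(m_j)$. Thus

$$\mathbb E[B_j\mid\zeta_j]\le F_j^3m_j\phi(m_j),\qquad\text{where }\mathbb E[F_j^3e^{\zeta_j/2}]\le C.\tag{11}$$

We split the kept arms into three classes.

- Arms with $L'B_j\le1+\zeta_j$ contribute $O(1+\nu(\phi))$. This follows from (11) and (6), applied with $a=1/2$ and confidence parameter $L'$ to $L'B_j\mathbf 1\{L'B_j\le1+\zeta_j\}$.
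- Arms with $\zeta_j>L'$ contribute at most $Ce^{-L'/2}\nu(\phi)$ in expectation. By Markov's inequality they contribute at most $\nu(\phi)$ with the required probability.
- Every other kept arm has $L'\bar m_j>1+\zeta_j$ and $\zeta_j\le L'$, so $\zeta_j\le f(\bar y_j)$. Lemma 2(a) gives $B_j\le e^4m_j\phi(m_j)$.

The same argument with $B_j=\bar m_j\mathbf 1\{j\text{ kept}\}$ and $\phi=1$ proves (b).

**Lower bound.** A good arm has $B_j\ge e^{-2}\max(m_j,1/L')\phi(m_j)$.

Each arm with $m_j>1$ is bad with probability at most $e^{-L'}$. By Markov's inequality, good arms carry at least half of this part of $\nu(\phi)$, except with probability $2e^{-L'}$.

For $m_j\le1$, put $a_j=L'm_j$. The variable $\lceil a_j\rceil\mathbf 1\{\text{good}\}$ stochastically dominates $\mathrm{Bin}(\lceil a_j\rceil,a_j/(2\lceil a_j\rceil))$. For $a_j\le1$ this is (10). For $a_j>1$, the binomial is zero with probability at least $e^{-a_j}\ge\mathbb P(\text{bad})$. So $2e^2L'\sum_{m_j\le1}B_j$ dominates a sum of independent $[0,1]$-valued variables with mean $\frac{L'}2\sum_{m_j\le1}m_j\phi(m_j)$. With probability at least $1-e^{-L'}$, such a sum is at least half its mean minus $CL'$. ∎

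### B.3 Proof of Proposition 1

Note that $M\le1/\varepsilon$, because $e^u\ge\varepsilon Z$.

**The case $s<1$.** Here `TailEstimation` takes the median of $CL$ independent rounds. In a round, one pull $\tilde\theta_j$ of each arm gives $\tilde m_j=e^{\tilde\theta_j-u}$. We average $\lceil s^2\hat M\tilde m_j\rceil$ Poisson estimators for arm $j$ and sum over $j$.

We have $\mathbb E\tilde m_j^{\pm1}\le\sqrt e\,m_j^{\pm1}$. So the round is unbiased, has variance at most $4\sqrt eM/\hat M\le7$, and has expected cost at most $C(n+s^2\hat M^2)$. Abort it, with value 0, at ten times this cost. Its value is then within 9 of $M$ with probability at least $0.8$. The median is within 9 of $M$ with probability at least $1-e^{-L}$, and the total cost is $O(nL+s^2L\hat M^2)$.

**The case $s\ge1$.** Let $t^*$ be the first checkpoint with $r_t(1)\le1$. Then $t^*\asymp s^2$ by (5), and every trial ends by time $t^*$. By Lemma 2 and (10), the hit probability satisfies

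$$\pi_j=\mathbb E\tau/t^*\gtrsim f_2(y_j).$$

*Step 1: reduction to a sum over bad arms.* Condition on the $f_1$-probes. Give each dropped arm without a hit the term 0. The terms $X$ are then independent, and their means sum to $M$ because $\mathbb EN_j=1/\pi_j$. Let

$$\Sigma=\sum_X\mathbb E\min(|X|,LX^2).$$

Clipping changes the total mean by at most $\Sigma$ and leaves total variance at most $\Sigma/L$. By Bernstein's inequality, $|\tilde M-M|\lesssim1+\Sigma$ with probability at least $1-2e^{-L}$.

An arm whose $f_1$-probe is good contributes at most $2Lm_j^2/n_j\le2m_j/\hat M$ to $\Sigma$. These contributions total at most 2. The term of a dropped arm has second moment at most $4m_j^2/\pi_j$. Hence a bad arm, whether kept or dropped, contributes $O(a_j)$, where

$$a_j=\min\{m_j,\ Lm_j^2/f_2(y_j)\}.$$

It suffices to prove that $\sum_{j\text{ bad}}a_j\le C$ with probability at least $1-Ce^{-L}$.

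*Step 2: an exponential moment.* By (10),

$$\mathbb P(j\text{ bad})\le e^{1-f_1(y_j)}=e^{1-Ly_j}(1+\hat V(y_j))^{-2}.$$

At most $\hat V(1)$ arms have $m_j>1$, so they are all good except with probability $e^{1-L}$. For $m_j\le1$,

$$\log\mathbb Ee^{La_j\mathbf 1\{j\text{ bad}\}}\le\mathbb P(j\text{ bad})\,La_je^{Lm_j}\le eLa_j(1+\hat V(m_j))^{-2}.$$

By Chernoff's method, it now suffices to show that

$$\sum_{m_j\le1}\frac{Lm_j^2}{(1+\hat V(m_j))^2}\left(1+\frac1{K\hat V(m_j)}\right)\le C.$$

*Step 3: summing along the profile.* For $m_j\le1$, put $R_j=L\sum_{i\ge j}m_i^2$. Then $R_j\le V(m_j)$ and $Lm_j^2=R_j-R_{j+1}$. The summand 1 in the parenthesis therefore contributes at most $\int_0^\infty(1+R)^{-2}dR=1$.

For the second summand, arms with $m_j\ge\varepsilon^2$ have $\hat V(m_j)\ge R_j+\rho(\varepsilon^2)$. They contribute at most

$$\frac1K\int_0^\infty\frac{dR}{(R+\rho(\varepsilon^2))(1+R)^2}\le\frac{1+\log(1+1/\rho(\varepsilon^2))}K\le C.$$

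Arms with $m_j<\varepsilon^2$ contribute at most $\sum m_j^2/\rho(m_j)\lesssim\sum m_j^{3/2}\le\varepsilon M\le1$. This proves the accuracy claim.

*Step 4: cost.* By (3) and (7), both $f_1$ and $f_2/K$ are $O(L\rho+\log(1+V))$, so Lemma 3(b) applies. We also have the crude bounds $c_j(f_1)\lesssim L+\chi_j$ and $c_j(f_2)\lesssim1$. Taking $z=m_j$ in (8) gives $\sum_j\chi_j\le n+LM^2$. With Lemma 3(c), we obtain

$$s^2\sum_j\big(c_j(f_1)+c_j(f_2)\big)\lesssim\Omega+s^2LM^2+s^2\min\{K^3\Psi,nL\}.$$

Lemma 2(c) now bounds the cost of the $f_1$-probes.

Given their lengths $\tau_1,\tau_2,\dots$, the first $l$ trials of an arm all miss with probability at most $\exp(-\sum_{i\le l}\tau_i/t^*)$. So the cost of waiting for a hit is stochastically at most $t^*(1+\mathrm{Exp}(1))$. Apply (6) to the costs divided by $t^*$, and to the indicators of a first hit. With probability at least $1-2e^{-L}$, the cost of all trials, plus $s^2$ times the number of arms with a hit, is

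$$O\Big(t^*\sum_j\pi_j+t^*L\Big)=O\Big(n+s^2L+s^2\sum_jc_j(f_2)\Big).$$

By Lemma 4(b), $\sum_jn_j\le\#\{\text{kept arms}\}+CL\hat M^2$. Each kept arm has already been pulled at least $s^2$ times. Finally, any $N$ Poisson estimators cost $O(s^2(N+L))$ with probability at least $1-e^{-L}$. Adding these costs completes the proof. ∎

### B.4 The dominance test

When arm 1 is far ahead, even $s^2L$ pulls are too many. `Dominance` handles this case.

It first pulls each arm once. Let $t_j$ be the current checkpoint of arm $j$, and write $r_j=r_{t_j}(L)$. In each round it selects the arm $j\ge2$ maximizing $\hat\theta_j+2r_j$, and accepts if

$$\hat\theta_j+2r_j\le\hat\theta_1-r_1-\log(1/\varepsilon).$$

Otherwise it advances whichever of arms $1$ and $j$ has fewer pulls to its next checkpoint. It gives up before any batch, including the initial pulls, that would take its total above $s^2L$.

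**Lemma 5.** *Let $\Phi=\sum_j(L+\psi(\ell_j))/\ell_j^2$, computed from the masses $p_j/\varepsilon$. With probability at least $1-Ce^{-L}$:*

- *acceptance implies $1/p_1\le1+\varepsilon$;*
- *the cost is $O(n+s^2\Phi)$;*
- *giving up implies $s^2L\lesssim n+s^2\Phi$.*

*Proof.* With the stated probability, three events hold. First, $\zeta_1\le L$. Second, by Markov's inequality, arms with $\zeta_j\le L$ carry at least half of $\sum_je^{\theta_j}$. Third, $\sum_j\zeta_j/\ell_j^2\lesssim L\sum_j\ell_j^{-2}$, by Jensen's and Markov's inequalities applied to $e^{\zeta/2}$.

The budget gives $\sum_je^{-r_j}\le\sum_jr_j^{-2}\le\sum_jt_j/(2s^2L)\le1/2$. So on acceptance,

$$\sum_je^{\theta_j}\le2\sum_je^{\hat\theta_j+2r_j}e^{-r_j}\le\varepsilon e^{\theta_1}.$$

This is the first claim. The other two are immediate if $\sum_j\ell_j^{-2}>1/16$.

Otherwise every $\ell_j\ge4$ and $m_j\le\ell_j^{-2}$. Hence $p_1\ge1/2$, and

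$$\beta\Delta_j-\log(1/\varepsilon)=\log(p_1/m_j)\ge\ell_j/2.$$

A round that selects $j$ and does not accept therefore has $3r_{t_j}(L+\zeta_j)+2r_{t_1}(L)>\ell_j/2$. By (5), the arm it advances has fewer than $Cs^2(L+\zeta_j+\psi(\ell_j))/\ell_j^2$ pulls. Summing over $j$, the test without its budget would accept within $O(n+s^2\Phi)$ pulls. Both claims follow. ∎

### B.5 Proof of Theorem 1

Fix the weights $w$, and suppose that step 1 is correct. We first analyze Algorithm 1 with parameters $\varepsilon,L$ as written. All events below hold together with probability at least $1-Ce^{-L/2}$. Lemma 5 covers acceptance in step 2, so assume that the algorithm continues.

**Accuracy.** In step 3 we have $|u_0-\theta_1|\le1$. For a suitable constant, Lemma 4 then gives $Z\le\hat Z\lesssim Z$.

In step 4, let $\mathcal D$ be the set of powers of two in $[\varepsilon^2,1]$. The function $\phi_y(m)=\min(m/y,y/m)$ is regular, and $V(y)=Ly\,\nu(\phi_y)$. Since $|\mathcal D|\lesssim e^K$, Lemma 4 with $L'=L+2K$ holds simultaneously for $\phi=1$ and all $\phi_y$ with $y\in\mathcal D$. Define

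$$\hat M=C(1+\hat\nu(1)),\qquad\hat V(y)=CL\Big(\rho(y)+\max_{y'\in\mathcal D,\ y'\le2y}y'\big(1+\hat\nu(\phi_{y'})\big)\Big),\tag{12}$$

where an empty maximum is 0.

These satisfy (3). For the lower bound on $\hat V$, use some $y'\in[y,2y]$ if $y\ge\varepsilon^2$, and use (9) otherwise. For the upper bound, use $V(y')\le4V(y)$ and (7).

Proposition 1 gives $|\tilde M-M|\le C$. In step 6 we have $|\hat\theta_1-\theta_1|\le1/\hat M$. Since $1/p_1=1+Me^{u-\theta_1}$,

$$|1/\hat p-1/p_1|\lesssim e^{u-\theta_1}\lesssim\varepsilon/p_1.$$

**Cost.** By Lemmas 5 and 3(c), step 2 costs $O(\Omega+\mathcal E)$. If the algorithm continues, then also $s^2L\lesssim\Omega+\mathcal E$.

Relative to $u_0$ we have $\ell_j\ge\max(1,\beta\Delta_j-1)\ge\beta\Delta_j/2$. So step 3 costs $O(\Omega+s^2L)$, by Lemmas 2(c) and 3(a) and by (4). By the same lemmas and Lemma 3(c), step 4 costs

$$O\big(\Omega+s^2L+s^2\min\{K\Psi,n(L+K)\}\big).$$

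Proposition 1 bounds step 5, and step 6 costs $O(1+s^2L(1+M)^2)$. Thus steps 2–6 cost $O(\Omega+\mathcal E)$.

Replacing $\varepsilon,L$ by $\varepsilon/C,CL$ gives the PAC guarantee and changes this bound by a constant factor. Part (a) follows from (F1) with $w_k=1/(2(k+1)^2)$.

For part (b) we need better weights. Put $\mathcal B=H(L+\mathrm{Ent})+D_2$.

**Lemma 6** (Learning the weights). *For $\delta\le10^{-3}$, one can compute an arm and weights $w$ such that the arm is wrong with probability at most $\delta$ and, with probability at least $0.95$, both the cost and $\Omega$ are $O(\mathcal B)$.*

*Proof.* Add independent $\mathcal N(0,\sigma^2)$ noise to the unscaled pulls, and apply the map $X\mapsto(X+\sigma/2)/(2\sigma)$. Run (F2) on the result, and let $T_0$ be its cost. With probability at least $0.99$, $T_0\lesssim\mathcal B$.

We also need a lower bound on $T_0$. Shifting arm $j$ by $2\Delta_j$ gives an admissible instance for (F2) with best arm $j$. Because of the added noise, this costs at most $2\Delta_j^2/\sigma^2$ in KL divergence per pull. By Pinsker's inequality, arm $j$ receives at most $\alpha\sigma^2/\Delta_j^2$ pulls with probability at most $2\delta+\sqrt\alpha$. Taking $\alpha=10^{-6}$ and applying Markov's inequality gives $T_0\gtrsim H$ with probability at least $0.99$.

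Let $\lambda_k=\log(e+k)$. Independently for each $j\ge2$, draw $U$ uniformly from $(0,1)$. Arm $j$ enters the scales $k=0,1,\dots$ in turn as long as $U\le1/\lambda_k$. At scale $k$, estimate $\Delta_j$ from $O(\lambda_k4^k)$ fresh pulls of arms $1$ and $j$, to accuracy $\sigma2^{-k}$ with failure probability $1/(100(k+1)^2)$. Stop if the estimate exceeds $2\sigma2^{-k}$.

Arm $j$ enters scale $k_j$ with probability at least $1/(2\lambda_{k_j})$. It enters scale $k$ with probability at most $\lambda_k^{-1}100^{-\max(0,k-k_j-2)}$. Let $E_k$ count the arms that enter scale $k$, and put $W=\sum_k\lambda_k4^kE_k$. This phase costs $O(W)$, and $\mathbb EW\lesssim H$. So $W\lesssim H$ with probability at least $0.99$.

Let $k^*$ be the largest $k$ with $\lambda_k4^k\le T_0+1$, and set

$$w_k=\frac14\left(\frac{\lambda_k4^kE_k}W+\frac1{(1+|k-k^*|)^2}\right).$$

Let $N_k=\#\{j:k_j=k\}$. Scales with $E_k\ge N_k/(4\lambda_k)$ have $w_k\gtrsim H_k/H$. They contribute $O(H(1+\mathrm{Ent}))$ to $\sum_kH_k\log(1/w_k)$.

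A scale fails this condition with probability at most $e^{-N_k/(16\lambda_k)}$, and then contributes $O(H_k(1+|k-k^*|))$. Given $T_0$, the failing scales $k\le k^*$ contribute in expectation

$$O\Big(\sum_{k\le k^*}\lambda_k4^k(1+k^*-k)\Big)=O(T_0).$$

So they contribute $O(T_0)$ with probability at least $0.99$. If $k^*<k_2$, then $H\lesssim T_0\lesssim\lambda_{k^*}4^{k^*}$ shows that the failing scales above $k^*$ contribute $O(H(1+k_2-k^*))=O(\lambda_{k_2}4^{k_2})=O(D_2)$. A union bound finishes the proof. ∎

Use Lemma 6 in step 1, and interleave independent copies $l=1,2,\dots$ of the algorithm. Copy $l$ has error probability at most $10^{-3}2^{-l}\delta$ and makes one pull at each time divisible by $2^l$. Return the first answer. By a union bound, it is wrong with probability at most $\delta$.

The quantities $\mathcal B$ and $\mathcal E$ grow at most linearly in $L$. So copy $l$ stops within $Cl(\mathcal B+\mathcal E)$ of its own pulls with probability at least $0.9$. Therefore

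$$\mathbb ET\lesssim(\mathcal B+\mathcal E)\sum_{l\ge1}10^{1-l}\,2^l\,l\lesssim\mathcal B+\mathcal E.\qquad∎$$

### B.6 Proof of Theorem 2

Randomly relabel the arms and truncate the algorithm at $T^*$ pulls. Let $\bar T_j$ be the expected number of pulls of the arm with original index $j$. The truncated algorithm answers correctly on $\mu$ with probability at least $0.45$. On every Gaussian instance, it gives a wrong answer with probability at most $\delta$. Throughout, masses are in the fixed unit $\varepsilon Z$ of the instance $\mu$.

#### B.6.1 Fixed alternatives

If no answer is correct for both $\theta$ and $\theta'$, the chain rule and data processing [9] give

$$\sum_j\bar T_j\frac{(\theta_j-\theta_j')^2}{2s^2}\ge\mathrm{kl}(0.45,\delta)\gtrsim L.$$

Here arm 1 is left unchanged, and kl is the binary relative entropy.

Raising $\mu_j$ to just above $\mu_1$ gives $\bar T_j\gtrsim\sigma^2L/\Delta_j^2$. In particular, $\bar T_j\gtrsim1$.

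Multiplying $Z$ by $1+4\varepsilon$ also makes the answers incompatible. This can be done by raising one $\theta_j$ by $\log(1+4/m_j)\lesssim\ell_j$. It can also be done by raising all $\theta_j$, $j\ge2$, by $\log(1+4/M)\le4/M$. If such a shift would take an arm to $\theta_1$ or beyond, the preceding bound already gives the desired estimate. Hence

$$T^*\gtrsim HL+s^2LM^2+s^2\sum_jL/\ell_j^2.\tag{13}$$

#### B.6.2 Reduction to one bin

It remains to show that $T^*\gtrsim s^2\sum_j\chi_j$. Partition the arms $j\ge2$ into bins $J=\{j:z/e<m_j\le z\}$, where $z$ ranges over the integer powers of $e$.

For a nonempty bin, choose $y\in(0,1]$ to maximize $\log(1+V(y))/\log^2(e+y/z)$. Put

$$N=|J|,\qquad h=\log(e+y/z),\qquad I=\{i\ge2:2z<m_i\le y^2/z\},$$

$$\tilde m_i=\min(m_i,y),\qquad S_1=\sum_{i\in I}\tilde m_i,\qquad S_2=\sum_{i\in I}\tilde m_i^2,\qquad v=S_2\min(L,1/y).$$

Every $i\notin I$ has $\tilde m_i^2\le2zm_i$. Also $\log(1+LS_2)\le Ly+\log(1+v)$. Since $h\le h_j(y)\le2h$ on $J$,

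$$\sum_{j\in J}\chi_j\le2NLMz+\frac{NLy}{h^2}+\frac{N\log(1+v)}{h^2}.\tag{14}$$

Summed over bins, the first term is $O(LM^2)$, and by (7) the second is $O(\sum_jL/\ell_j^2)$. Both are covered by (13).

Let $C_0$ be a large constant. The last term of (14) is also covered by (13) in each of the following cases.

1. If $S_2\le C_0y$, then $v\le C_0Ly$.
2. If $\log(1+v)>2h$, then (8) and $v\le V(y)$ give $\log(1+v)\le2LMz$.
3. If $N<S_1^2/S_2$, the term is at most $LS_1^2/h^2\le9LM\sum_{i:\,m_i>z}m_i(1+\log(m_i/z))^{-2}$. The sum of this over $z$ is $O(LM^2)$.

The bins are disjoint, so the next lemma completes the proof of Theorem 2.

#### B.6.3 Hiding heavy arms

**Lemma 7.** *If $S_2>C_0y$, $\log(1+v)\le2h$ and $N\ge S_1^2/S_2$, then*

$$\sum_{j\in J}\bar T_j\gtrsim s^2N\log(1+v)/h^2.$$

*Proof.* Define

$$\Lambda=\max\{\min(L,1/y),\,C_0/S_2\},\qquad v'=\Lambda S_2=\max(v,C_0),$$

$$\kappa=\max(1,\log v),\qquad t_0=\lfloor s^2\kappa/(8h^2)\rfloor.$$

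Then $1\le\Lambda\le1/y$, $\kappa\le\min(2h,\log v')$ and $t_0\le s^2/4$. Since $S_1\ge S_2/y$, we also have $N\ge C_0$. In Steps 2–5, the constants denoted $C$ do not depend on $C_0$.

*Step 1: amplification.* Run the truncated algorithm $R=\lceil R_0\max(1,\Lambda/L)\rceil$ times, with fresh relabelings and fresh pulls. *Accept* if at least $R/5$ runs return some $\hat p\le(1+\varepsilon)p_1$. For a large constant $R_0$, this test accepts $\mu$ with probability at least $0.99$.

Consider a Gaussian instance with the same best arm, the same $\theta_1$, and partition function at most $(1-2\varepsilon)Z$. On it, every such $\hat p$ is wrong. So the test accepts it with probability at most $(5e\delta)^{R/5}\le e^{-4\Lambda}$.

We claim that

$$R\sum_{j\in J}\bar T_j\ge Nt_0/400.\tag{15}$$

This implies the lemma. Indeed, $R\lesssim\max(1,1/v)$ gives $\kappa/R\gtrsim\log(1+v)$, and $\bar T_j\gtrsim1$ absorbs the rounding in $t_0$.

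Suppose that (15) fails. Let $E$ be the event that the test accepts and makes at most $Nt_0/32$ pulls in $J$. By Markov's inequality, $\mathbb P_\mu(E)\ge0.91$.

*Step 2: creating blocks of identical light arms.* For $i\in I$, put $\xi_i=16\tilde m_i/S_2\le1/4$. Greedily partition $I$ into $k$ groups, each of total $\xi$-weight at most $1/2$, and all but one of weight at least $1/4$. Then $32\Lambda\le k\le65S_1/S_2$.

Let $b=\lceil C_1k/\Lambda\rceil$, where the constant $C_1$ is fixed in Step 5, before $C_0$. Then

$$\max(kb,b^2)\le\frac{CS_1^2}{\Lambda S_2^2}\le\frac{CN}{C_0}.$$

Sort $J$ and form $\lfloor N/b\rfloor\ge2k$ disjoint blocks of $b$ consecutive arms. Their widths in $\theta$ sum to at most 1, so $k$ of them have width at most $4b/N$. In each of these $k$ blocks, lower all means to the block minimum. Call the resulting instance $\tilde\mu$.

The KL divergence from the test's run under $\mu$ to its run under $\tilde\mu$ is at most $(4b/N)^2Nt_0/(800s^2)\le b^2/N$. For large $C_0$, Pinsker's inequality gives $\mathbb P_{\tilde\mu}(E)\ge0.9$.

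Give the arms of each chosen block a common *type*, and give every other arm its own type. A type specifies the mean and the membership in $I$ or $J$. Pair the $k$ groups with the $k$ blocks.

*Step 3: a random alternative.* Start from $\tilde\mu$. Independently in each group, select at most one arm, choosing $i$ with probability $\xi_i$. Change its type to that of the paired block. This lowers its mass by at least $\tilde m_i/2$.

The sum $S$ of $\tilde m_i$ over the selected arms has mean 16. Its independent nonnegative summands, one per group, have total second moment at most $16y$. The lower-tail inequality for such sums gives

$$\mathbb P(S<4)\le e^{-144/(32y)}\le e^{-4\Lambda}.$$

If $S\ge4$, the partition function is at most $(1-2\varepsilon)Z$. So the test accepts the random alternative with probability at most $2e^{-4\Lambda}$.

*Step 4: simulating the test from partial counts.* Let $P_\theta=\mathcal N(\theta,s^2)^{\otimes t_0}$, and let $\theta^\circ$ be the logit of mass $z$. Let $Q$ be $P_{\theta^\circ}$ conditioned on the sample mean lying within $s/\sqrt{t_0}$ of $\theta^\circ$. With $a=|\theta-\theta^\circ|\sqrt{t_0}/s$, the Gaussian likelihood ratio gives

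$$P_\theta\ge0.68\,e^{-a-a^2/2}Q\ge\tfrac14e^{-a^2}Q.$$

Types in $J$ have $a^2\le1/4$. Types in $I$ have $|\theta-\theta^\circ|\le2h$, so $a^2\le\frac12\log v'$.

We may therefore generate the pulls as follows. Independently *mask* each arm, with probability $1/8$ for types in $J$, probability $1/(4\sqrt{v'})$ for types in $I$, and probability 0 otherwise. The first $t_0$ pulls of a masked arm have law $Q$. Those of an unmasked arm have the corresponding residual law. Then *seal* each masked arm by a fair coin. Let $\mathcal O$ be the multiset of types of all arms that are not sealed.

Take the labeling to be uniform, which does not affect the test's acceptance probability or its pull counts. The assignment of masked arms to masked positions is then uniform, and independent of their first $t_0$ pulls. So we may assign an arm to a masked position only when that position is pulled for the $(t_0+1)$-st time, taking the masked arms in uniformly random order. Such an order is obtained by listing the unsealed masked arms in random order, followed by the sealed arms in random order.

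It follows that the test can be simulated from $\mathcal O$ alone until it needs a sealed arm. (The conditional probability that an unsealed arm is masked depends only on its type.) Let the simulation reject if it needs a sealed arm. This rule is the same for $\tilde\mu$ and for every alternative. It accepts the random alternative with probability at most $2e^{-4\Lambda}$.

Under $\tilde\mu$, the number of unsealed masked arms in $J$ is $\mathrm{Bin}(N,1/16)$. It exceeds $N/32$ with probability at least $0.9$. In that case, reaching a sealed arm takes more than $Nt_0/32$ pulls in $J$, which $E$ excludes. So the simulation accepts $\tilde\mu$ with probability at least $3/4$. By data processing, the laws of $\mathcal O$ satisfy

$$\mathrm{KL}(\mathcal O_{\tilde\mu}\,\|\,\mathcal O_{\rm alt})\ge\tfrac34(4\Lambda-\log2)-\log2>\Lambda.\tag{16}$$

*Step 5: the counts reveal too little.* Both laws factor over the group–block pairs and agree on all other types. Fix a group $G$ and its block. Let $\eta=1/(8\sqrt{v'})$ be the probability that an arm of $I$ is sealed. Under $\tilde\mu$, define the independent variables

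$$A_i=\frac{\mathbf 1\{i\text{ sealed}\}}\eta\quad(i\in G),\qquad B=\frac{b+1}{16(F+1)},$$

where $F\sim\mathrm{Bin}(b,1/16)$ counts the sealed arms of the block.

Deleting arm $i$ multiplies the probability of $\mathcal O$ by $A_i$. Adding one arm to the block multiplies it by $B$. The likelihood ratio for the pair is thus $1+X$, where

$$X=\sum_{i\in G}\xi_i(A_iB-1)=B\sum_{i\in G}\xi_i(A_i-1)+(B-1)\sum_{i\in G}\xi_i\ge-\tfrac12.$$

We have $\mathbb EA_i=1$, $\mathrm{Var}\,A_i\le1/\eta$ and $\mathbb EB=1-(15/16)^{b+1}$. Also $\mathbb E(B-1)^2\le C/b$. To see this, use the variance of $F$ on the event $F\ge b/32$. The complement has probability at most $e^{-cb}$, and there $B\le b+1$.

Since $-\log(1+X)\le-X+X^2$ for $X\ge-1/2$, summing over the pairs gives

$$\mathrm{KL}(\mathcal O_{\tilde\mu}\,\|\,\mathcal O_{\rm alt})\le\frac{Ck}b+\frac C\eta\sum_{i\in I}\xi_i^2\le C\Lambda\left(\frac1{C_1}+\frac1{\sqrt{C_0}}\right).$$

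Here $C$ depends on neither $C_1$ nor $C_0$. Choosing first $C_1$ and then $C_0$ large contradicts (16). This proves (15). ∎

### B.7 Interpreting the results

*Proof of Corollary 1.* By Markov's inequality, an algorithm stops within twice its expected cost with probability at least $1/2$. Theorem 2 and (F3) therefore give

$$\mathcal L(\mu)\gtrsim H(L+\mathrm{Ent})+s^2(LM^2+\Psi).$$

Compare this with Theorem 1(b). ∎

*Proof of Corollary 2.* For $y\ge\varepsilon^2$ we have

$$\beta\Delta_j\le h_j(y)+3\log(1/\varepsilon)\le3h_j(y)\log(e/\varepsilon),$$

and $\log(1+V(y))\le\log(1+L/\varepsilon)\le L\log(e/\varepsilon)$. By (7) and (9), levels $y<\varepsilon^2$ contribute $O(L/\ell_j^2)$ to $\chi_j$. Hence $s^2\Psi\lesssim HL\log^3(e/\varepsilon)$. Since $K^3\lesssim\log(e/\varepsilon)$, the first inequality follows. The second follows from $s^2(1-p_1)^2\le s^2\sum_je^{-\beta\Delta_j}\le H$. ∎
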